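# The Additive Guarantee of Vertex Projection for Sparse Routing Is Order-Optimal Unless P = NP

Claude

*Autonomous unpublished manuscript*

Abstract—**Bi, Tan and Tang showed that when each user is limited to $W$ paths, projecting a vertex of a convex relaxation maximizes throughput up to an additive loss $O(L\|c\|_\infty)$, where $L$ is the number of links and $\|c\|_\infty$ is the largest capacity. We prove that, unless P = NP, no polynomial-time algorithm improves this worst-case guarantee by more than an absolute constant factor. More generally, for all fixed $1\le V\le W$, it is NP-hard to find a $W$-path allocation within $\kappa(V/W)L\|c\|_\infty$ of the best $V$-path allocation, where $\kappa>0$ is an absolute constant. Vertex projection attains this order. The hard networks are acyclic, with equal capacities and paths of constant length. We also study the relative loss when paths have at most $h$ links, for $h$ at least an absolute constant. With $\beta=W/V$, the hardness bound and the algorithms meet at $\Theta(\sqrt h/\beta)$ for $\beta\ge h$. Allowing randomization, they meet at $\Theta(\min\{1,\sqrt{\ln h/\beta}\})$ for $\beta\le h^{1-\delta}$, with $\delta>0$ fixed.**

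## I. Introduction

Every path that carries a user's traffic needs state in the network, so practical routing schemes cap the number of paths per user. The cap makes the joint choice of routes and rates nonconvex. For single-path routing, the authors in [2] proved that this choice is NP-hard, and the authors in [3] bounded the loss of projecting a vertex of the multipath problem.

Bi, Tan and Tang [1] treated a general cap $W$. For throughput maximization, they solve a relaxation weighted by bottleneck capacities, take an optimal vertex, and keep the $W$ largest flows of each user. The loss is at most $\frac12L\|c\|_\infty$ for $W=1$, a bound that also follows from a refined Shapley–Folkman lemma [4]. For $W\ge2$, the coefficient $\frac12$ becomes $(\sqrt W-\sqrt{W-1})^2W$, which tends to $\frac14$ rather than to zero.

How far can this guarantee be improved? An example with a large relaxation gap would not settle the question, since another method might avoid it. One could also spend extra paths, using $W$ per user while competing only with the best allocation on $V\le W$ paths. The argument of [1] then gives a loss of order $(V/W)L\|c\|_\infty$. That argument only counts dimensions, so one might hope for a much faster decay. Conceivably, when all paths are short, a constant number of paths per user would let an efficient algorithm match the best single-path routing exactly.

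We rule out these possibilities, assuming P $\ne$ NP. There are two main results.

- For all fixed $V\le W$, an additive loss of $\kappa(V/W)L\|c\|_\infty$ is NP-hard to achieve (Theorem 7). This holds for acyclic networks with equal capacities and paths of constant length, even if every path in the network is available. Vertex projection is therefore optimal up to one absolute constant for all $V$ and $W$.
- For paths of at most $h$ links, with $h$ at least an absolute constant, we bound the relative loss from below (Theorem 8). The bound is tight in order for $W/V\ge h$ and, allowing randomized algorithms, for $W/V\le h^{1-\delta}$. In between, it is tight within a factor $O(\sqrt{\ln h})$.

Both bounds also hold, with no complexity assumption, for the gap of the relaxation in [1].

Constant-factor hardness is known for flows on a bounded number of paths [5], and stronger hardness is known for routing fixed demands with congestion [6]. Our contribution is the dependence on $W/V$ and $h$, with freely chosen rates. The closest result we know concerns nonnegative linear systems with a $k$-sparse solution. The authors in [7] proved that relative error $\varepsilon$ with sparsity $o(k\ln(1/\varepsilon))$ is NP-hard, and they needed an average-case assumption for a bound polynomial in $1/\varepsilon$. Support-size lower bounds for packing programs appear in [8], but they concern instances with no good sparse solution and so do not give hardness.

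The proof starts from the 2-to-1 games theorem [9], [10]. It uses folded long codes [11] and degree reduction by expanders [12]. Its four-query test is related to direct sum testing [13] and to tests for real linear equations [14]. The idea of amplifying a gap through a matrix of high discrepancy comes from [15].

Section II gives the model. Section III proves a hardness result for sparse solutions of linear systems, and Section IV converts it into the routing lower bounds. Section V gives the algorithms, and Section VI concludes.

## II. Model and Notation

We use the model of [1]. There are $L$ directed links with capacities $c_l>0$. User $i$ has a list $\mathcal P_i$ of paths from its source to its destination, and $R$ is the link–path incidence matrix. Path $p$ has rate $x_p$ and bottleneck capacity $\hat c_p=\min_{l\in p}c_l$. The rates of user $i$ form the vector $x^i$, and $\|\cdot\|_0$ counts nonzero entries.

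A *$W$-path allocation* is a feasible solution of the sparse routing problem
$$opt_S(W)=\max\{\|x\|_1:\ Rx\le c,\ x\ge0,\ \|x^i\|_0\le W\ \ \forall i\}.\tag{1}$$
The relaxation introduced in [1] is
$$opt_C(W)=\max\Big\{\|x\|_1:\ Rx\le c,\ x\ge0,\ \sum_{p\in\mathcal P_i}x_p/\hat c_p\le W\ \ \forall i\Big\},\tag{2}$$
and $opt_S(W)\le opt_C(W)$.

Throughout, $1\le V\le W$ are integers and $\beta=W/V$. In the hardness results, $V$, $W$ and $h$ are fixed, and the running time of a reduction may depend on them. An *absolute* constant depends on none of them.

## III. Sparse Solutions of Linear Systems

A *$G$-system* has vector variables $f_1,\dots,f_n\in\mathbb R^{\mathbb Z_G}$ and an ordered list $\mathcal E$ of equations. A *term* is a cyclic shift of a variable. Each equation equates either two terms or two sums of two terms, and no variable occurs twice in it. Let $D_i$ be the number of equations containing $f_i$. Let $r_e$ be the left side of equation $e$ minus its right side, and define
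$$\operatorname{cost}(f)=\sum_{e\in\mathcal E}\|r_e\|_1+\sum_{i=1}^n\big|\|f_i\|_1-1\big|.$$

Setting every entry to $1/G$ always has cost zero. We show that it is hard to tell whether one nonzero entry per variable is nearly as good, or whether a constant fraction of all entries must be nonzero. This fraction will not depend on $G$, which is what makes the routing bounds tight.

A *2-to-1 game* is a bipartite multigraph in which each edge $(u,v)$ carries a map $\pi:[2Q]\to[Q]$ whose fibers all have size two. A labeling gives each left vertex a label in $[2Q]$ and each right vertex a label in $[Q]$. It satisfies $(u,v)$ if $\pi$ maps the label of $u$ to that of $v$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

*Theorem 1 ([9], [10]):* For every $\zeta>0$ there is $Q$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\zeta$ from those of value at most $\zeta$.

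### A. A Test for One Edge

Fix $\pi$, and write $\pi^{-1}(j)=\{j',j''\}$. Draw $X\in\mathbb Z_G^{2Q}$ uniformly, and obtain $X'$ by swapping the two entries in every fiber. Independently for each $j$, toss a fair coin and let $(Y_j,Y'_j)$ be $(X_{j'},X_{j''})$ or $(X_{j''},X_{j'})$ accordingly. Then $Y$ and $Y'$ are independent and uniform. The four pairs $(X,Y)$, $(X,Y')$, $(X',Y)$, $(X',Y')$ have the same distribution.

For a function $\varphi$ on such strings, $\|\varphi\|$ is its $L^2$ norm under the uniform distribution. We write $\varphi=\sum_S\varphi^S$ for its orthogonal Efron–Stein decomposition. In particular, $\varphi^j=\mathbb E[\varphi\mid\text{coordinate }j]-\mathbb E\varphi$.

*Lemma 2:* Let $0<\tau\le1/100$. Let $F_u$ and $F_v$ be nonnegative functions on $\mathbb Z_G^{2Q}$ and $\mathbb Z_G^{Q}$, with $\Pr[F_v>0]\le1/100$. Put $\psi=\sqrt{F_u}$, $\varphi=\sqrt{F_v}$ and
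$$\varepsilon=\mathbb E\,|F_u(X)+F_u(X')-F_v(Y)-F_v(Y')|.$$
If no $k\in[2Q]$ has both $\|\psi^k\|\ge\tau^2$ and $\|\varphi^{\pi(k)}\|\ge\tau$, then
$$\mathbb EF_v\le5\varepsilon+4G\tau^2.$$

*Proof:* Let $m=\mathbb EF_v=\|\varphi\|^2$ and $w_k=\sum_{|S|=k}\|\varphi^S\|^2$. By Cauchy–Schwarz, $w_0=(\mathbb E\varphi)^2\le m/100$. Define
$$\Phi_u=\sqrt{F_u(X)+F_u(X')},\qquad\Phi_v=\sqrt{F_v(Y)+F_v(Y')}.$$
Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we have $\mathbb E(\Phi_u-\Phi_v)^2\le\varepsilon$.

For a function $g$ on $\mathbb Z_G^Q$, let $(Ag)(X)=\mathbb E[g(Y)\mid X]$. Consider two copies of $Y$ that are independent given $X$. In each coordinate, they read the same entry of $X$ with probability $1/2$ and independent entries otherwise. Hence
$$\|Ag\|^2=\sum_S2^{-|S|}\|g^S\|^2.\tag{3}$$

*Step 1: Degrees two and higher.* Let $Z=\varphi(Y)+\varphi(Y')$. Then $\mathbb EZ^2=2m+2w_0$ and $\mathbb E[Z\mid X]=2A\varphi$. Because $\Phi_u$ is a function of $X$,
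$$\mathbb E(Z-\Phi_u)^2\ge\mathbb EZ^2-4\|A\varphi\|^2=\sum_{k\ge1}(2-2^{2-k})w_k\ge\sum_{k\ge2}w_k.$$
Also $0\le Z-\Phi_v\le\min\{\varphi(Y),\varphi(Y')\}$, so $\mathbb E(Z-\Phi_v)^2\le\mathbb E[\varphi(Y)\varphi(Y')]=w_0$. Therefore
$$\sum_{k\ge2}w_k\le2w_0+2\varepsilon.\tag{4}$$

*Step 2: Small terms of degree one.* Let $\ell$ be the sum of those $\varphi^j$ with $\|\varphi^j\|<\tau$. These summands are independent, have mean zero, and are bounded in absolute value by $\sqrt G\tau$. Thus
$$\mathbb E\ell^4\le3\|\ell\|^4+G\tau^2\|\ell\|^2.$$
If $\|\ell\|^2\ge G\tau^2$, then $\mathbb E\ell^4\le4\|\ell\|^4$, and Hölder's inequality gives
$$\|\ell\|^2=\mathbb E[\varphi\ell]\le\sqrt m\,\Pr[\varphi>0]^{1/4}(\mathbb E\ell^4)^{1/4}\le\sqrt{m/5}\,\|\ell\|.$$
In either case,
$$\|\ell\|^2\le m/5+G\tau^2.\tag{5}$$

*Step 3: Correlation across the edge.* Let $\varphi_H$ be the sum of those $\varphi^j$ with $\|\varphi^j\|\ge\tau$. For each such $j$, the hypothesis yields
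$$\mathbb E[\psi A\varphi^j]\le\tfrac12(\|\psi^{j'}\|+\|\psi^{j''}\|)\|\varphi^j\|\le\tau\|\varphi^j\|^2.$$
So $\mathbb E[\psi A\varphi_H]\le\tau m$. By (3) and the inequality $4ab\le a^2+4b^2$,
$$4\,\mathbb E[\psi A(\varphi-\varphi_H)]\le\|\psi\|^2+4w_0+2\|\ell\|^2+\sum_{k\ge2}w_k.$$
In the other direction,
$$4\,\mathbb E[\psi A\varphi]=\mathbb E[(\psi(X)+\psi(X'))Z]\ge\mathbb E[\Phi_u\Phi_v]\ge\|\psi\|^2+m-\varepsilon/2.$$
Combining these bounds with (4) and (5), we obtain
$$m-\varepsilon/2\le4\tau m+6w_0+2m/5+2G\tau^2+2\varepsilon\le m/2+2G\tau^2+2\varepsilon,$$
which rearranges to the claim. ■

### B. The Reduction

*Theorem 3:* There are absolute constants $D\ge2$ and $\gamma\in(0,1]$ with the following property. For every $G\ge2$ and $\eta>0$, a polynomial-time reduction maps Boolean formulas to $G$-systems with $1\le D_i\le D$ such that:

(a) If the formula is satisfiable, some assignment of standard basis vectors satisfies all but $\eta n$ equations.

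(b) If it is unsatisfiable, every assignment with $f_i\ge0$ and $\|f_i\|_1\le2$ for all $i$ has
$$\operatorname{cost}(f)+\frac1G\sum_i\|f_i\|_0\ge\gamma n.$$

(c) There is no sequence $i_0,e_1,i_1,\dots,e_k,i_k=i_0$ with $k\ge1$ and $e_1<\dots<e_k$ in which, for every $q$, $i_{q-1}$ and $i_q$ are distinct variables of $e_q$.

Property (c) is needed only to allow every path in the network.

*Proof:* Take $\tau=1/(100G)$ and apply Theorem 1 with $\zeta=\min\{\eta,\tau^6/10\}$.

*Step 1: The tests.* Give each left vertex $u$ a real table $F_u$ on $\mathbb Z_G^{2Q}$, and each right vertex $v$ a real table $F_v$ on $\mathbb Z_G^Q$. For a table $F$ and a string $X$, write
$$F[X]=\big(F(X-a\mathbf 1)\big)_{a\in\mathbb Z_G}.$$
The values of a table on one orbit $\{X-a\mathbf 1:a\in\mathbb Z_G\}$ form one vector variable, and $F[X]$ is a cyclic shift of it. For every edge, every $X$ and every outcome of the coins, introduce the *test*
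$$F_u[X]+F_u[X']=F_v[Y]+F_v[Y'].\tag{6}$$
Let $M$ be the number of tests. It is $G^{2Q}2^Q$ times the number of edges.

Given a labeling, let a vertex with label $k$ use the table $F(X)=\mathbf 1\{X_k=0\}$. Then $F[X]$ is the basis vector indexed by $X_k$. On a satisfied edge whose right label is $j$, both sides of (6) are the sum of the basis vectors indexed by $X_{j'}$ and $X_{j''}$. So if the game has value at least $1-\zeta$, we can satisfy all but $\eta M$ tests.

*Step 2: Sparse tables have large cost.* Suppose the value is at most $\zeta$. Suppose also that every variable is nonnegative, has $l^1$ norm at most 2, and has at most $G/100$ nonzero entries. Then each table satisfies $\Pr[F>0]\le1/100$ and $\mathbb EF\le2/G\le1$.

At $u$, list the labels $k$ with $\|(\sqrt{F_u})^k\|\ge\tau^2$. At $v$, list the labels $j$ with $\|(\sqrt{F_v})^j\|\ge\tau$. The lists have sizes at most $\tau^{-4}$ and $\tau^{-2}$.

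Call an edge *exceptional* if its lists contain a pair of labels satisfying it. Random labels from the lists satisfy each exceptional edge with probability at least $\tau^6$. Hence at most a tenth of the edges are exceptional.

On the other edges, apply Lemma 2 and multiply by $G$. On exceptional edges, use $\|F_v[Y]\|_1\le2$. Averaging over all tests $e$ gives
$$\mathbb E\|F_v[Y]\|_1\le5\,\mathbb E\|r_e\|_1+4G^2\tau^2+\tfrac15\le5\,\mathbb E\|r_e\|_1+\tfrac14.$$
Consequently,
$$\mathbb E\Big[\|r_e\|_1+\big|\|F_v[Y]\|_1-1\big|\Big]\ge\tfrac3{20}.\tag{7}$$

*Step 3: Bounded occurrence.* Replace each occurrence of a variable by its own copy, so that $n=4M$. On the $k$ copies of a variable, place a multigraph of degree at most $D-1$ in which every set $S$ has at least $\min\{|S|,k-|S|\}$ outgoing edges. Such expanders can be built in polynomial time for an absolute constant $D$. For each expander edge, add the equation stating that its two copies are equal. Property (a) follows from Step 1.

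Any vectors $g_1,\dots,g_k$ on the vertices of this expander satisfy
$$\frac1k\sum_{j}\sum_i\|g_i-g_j\|_1\le2\sum_{\text{edges }ij}\|g_i-g_j\|_1.\tag{8}$$
For scalars in $\{0,1\}$, this follows from expansion. Integrating over level sets and summing over coordinates gives the general case.

Now let $f$ be as in (b). Form $f'$ by setting to zero every copy with more than $G/100$ nonzero entries. Each such change raises the cost by at most $3D$, so
$$\operatorname{cost}(f')\le\operatorname{cost}(f)+\frac{300D}{G}\sum_i\|f_i\|_0.$$

By (8), we can replace all copies of each variable by one of them, with total $l^1$ movement at most $2\operatorname{cost}(f')$. Afterwards all expander equations hold. Each copy lies in one test and one norm term, so the result $f''$ has $\operatorname{cost}(f'')\le5\operatorname{cost}(f')$.

Step 2 applies to $f''$, and (7) gives $\operatorname{cost}(f'')\ge3M/20=3n/80$. Thus (b) holds with the constant $1/(40000D)$.

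*Step 4: Ordering.* Replace each expander equation by a chain of five equalities through four new variables. This preserves (a) and multiplies $n$ by at most $2D+1$. By the triangle inequality, (b) holds with $\gamma=1/(40000D(2D+1))$. Order the equations so that the second and fourth equations of all chains precede all other equations.

Suppose a sequence as in (c) exists, and read it cyclically. No two tests share a variable, so some $e_q$ lies in a chain. Each inner variable of a chain occurs in only two equations. Hence all five equations of that chain appear consecutively in the cyclic sequence. In either direction they contain two descents, whereas the cyclic sequence $e_1,\dots,e_k$ has only one. This proves (c). ■

## IV. Throughput Maximization

We next build a network whose throughput measures $\operatorname{cost}(f)$. A long path can check many coordinates of an equation at once, by the following standard fact about random sign vectors (see [16]).

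*Lemma 4:* For all positive integers $d,t$, there is a set $\mathcal S=-\mathcal S\subseteq\{\pm1\}^{td^2}$ with $|\mathcal S|\le64d^22^t$ such that $\|z\|_{\mathcal S}:=\max_{\sigma\in\mathcal S}\sigma^Tz$ satisfies
$$\frac{\|z\|_1}{4d}\le\|z\|_{\mathcal S}\le\|z\|_1\qquad\text{for all }z.$$

*Proof:* Let $m=64d^2$, and draw $\rho_1,\dots,\rho_m$ independently and uniformly from $\{\pm1\}^{d^2}$. Khintchine's inequality gives $\mathbb E|\rho_1^Ty|\ge\|y\|_2/\sqrt3$. The symmetrization and contraction inequalities [17] give
$$\mathbb E\sup_{\|y\|_2\le1}\Big(\mathbb E|\rho_1^Ty|-\frac1m\sum_k|\rho_k^Ty|\Big)\le\frac2m\,\mathbb E\Big\|\sum_k\rho_k\Big\|_2\le\frac14.$$
So some outcome satisfies $\frac1m\sum_k|\rho_k^Ty|\ge\|y\|_2/4\ge\|y\|_1/(4d)$ for every $y$.

Let $\mathcal S$ consist of all vectors $(\pm\rho_k,\dots,\pm\rho_k)$, over all $k$ and all choices of the $t$ signs. For $z$ with blocks $y_1,\dots,y_t$, we have $\|z\|_{\mathcal S}=\max_k\sum_j|\rho_k^Ty_j|$. Replacing the maximum by the average proves the lower bound. The upper bound is immediate. ■

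### A. The Network

Fix positive integers $d,t,J$ with
$$G=Jtd^2\ge2\beta/\gamma.$$
Take the $G$-system of Theorem 3 with $\eta=\gamma/(128dD(D+1))$. Divide $\mathbb Z_G$ into $J$ *cells* of size $td^2$, and identify each cell with the coordinate set of $\mathcal S$.

Every link has capacity 2. The network has $V$ *groups*, each made of $D$ *layers*. A layer contains the following *core links* and paths.

- For each variable $i$, there are four links $\alpha_i^1,\dots,\alpha_i^4$. Three *helper paths* use the sets $\{\alpha_i^1,\alpha_i^2\}$, $\{\alpha_i^2,\alpha_i^3\}$ and $\{\alpha_i^1,\alpha_i^3,\alpha_i^4\}$.
- For each equation $e$, cell $I$ and $\sigma\in\mathcal S$, there is a *check link* $(e,I,\sigma)$.
- Each entry of each $f_i$ is the rate of one *main path*, which passes through $\alpha_i^4$. In every equation $e$ containing $f_i$, the shift places this entry at some position $a$ of some cell $I$. If $f_i$ is on the left side, the path uses the links $(e,I,\sigma)$ with $\sigma_a=1$. Otherwise it uses those with $\sigma_a=-1$.

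In addition, each group has one *filler path* for each pair $(e,I)$. It passes through $(e,I,\sigma)$ for all $\sigma\in\mathcal S$ in all $D$ layers.

Each helper or filler path is the only path of its user. For each variable $i$ and layer index $k$, one *main user* owns the main paths of $f_i$ in layer $k$ of all $V$ groups. Thus there are $nD$ main users.

To obtain a directed graph, give each core link its own end nodes, and each user its own source and destination. Within a group, order the $\alpha$ links first, by superscript. Then order the check links by equation and, within an equation, by layer. Each path visits its core links in this order. Private *connector links* join them to one another and to the source and destination.

The graph is acyclic, and the connector constraints are implied by the core constraints. Every path has at most
$$2D|\mathcal S|+3\le130Dd^22^t\tag{9}$$
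links.

*Lemma 5:* Let $\Delta=\gamma Vn/(32d)$. One can compute a number $T$ with $0<T\le5DVJn$ such that:

1) If the formula is satisfiable, then $opt_S(V)\ge T$.
2) If it is unsatisfiable, then $opt_S(W)\le T-\Delta$.
3) In both cases, $opt_C(V)\ge T$.

*Proof:* Consider one layer of a feasible allocation. Let $f$ be its main rates, and put $s_i=\|f_i\|_1$. The link $\alpha_i^4$ forces $s_i\le2$.

The helpers of variable $i$ carry at most 3 in total, by the constraints of $\alpha_i^1,\alpha_i^2,\alpha_i^3$. They also carry at most $4-s_i$, by those of $\alpha_i^2,\alpha_i^4$.

Let $r_{e,I}$ be the restriction of $r_e$ to $I$. Let $\mu_{e,I}$ be the sum of the entries of both sides of $e$ in $I$. The main paths put load
$$\tfrac12(\mu_{e,I}+\sigma^Tr_{e,I})\tag{10}$$
on link $(e,I,\sigma)$. So the filler for $(e,I)$ has rate at most $2-\frac12\mu_{e,I}-\frac12\|r_{e,I}\|_{\mathcal S}$.

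Credit the layer with its main rates, its helper rates, and a $1/D$ share of the filler rates in its group. The credit is at most
$$B(f)=\sum_i\big[s_i+3-(s_i-1)_+\big]+\frac1D\sum_{e,I}\Big[2-\frac{\mu_{e,I}}2-\frac{\|r_{e,I}\|_{\mathcal S}}2\Big].$$
Put $\theta_i=D_i/(2D)\in[1/(2D),1/2]$. Since $\sum_{e,I}\mu_{e,I}=\sum_iD_is_i$,
$$B(f)=B_0-\sum_i\big[(1-\theta_i)(1-s_i)_++\theta_i(s_i-1)_+\big]-\frac1{2D}\sum_{e,I}\|r_{e,I}\|_{\mathcal S},$$
where $B_0=3n+\sum_i(1-\theta_i)+2J|\mathcal E|/D$. Lemma 4 now gives
$$B_0-\operatorname{cost}(f)\le B(f)\le B_0-\frac{\operatorname{cost}(f)}{8Dd}.\tag{11}$$
Because $|\mathcal E|\le Dn/2$, we have $3n\le B_0\le5Jn$. Set $T=DVB_0-\Delta$.

Conversely, suppose $f\ge0$ has all $s_i\le1$ and all loads (10) at most 2. Then throughput $DV\,B(f)$ is feasible. Use $f$ in every layer, give every helper rate 1, and give every filler its largest feasible rate.

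For 1), take the assignment from Theorem 3(a). On satisfied equations, the loads (10) are at most 2. Set to zero the at most $4\eta n$ variables that occur in a violated equation. All loads are now at most 2, and the cost is at most $4(D+1)\eta n$. Each main user uses at most one path per group. By (11), the throughput is at least
$$DVB_0-4D(D+1)V\eta n=T.$$

For 2), a $W$-path allocation uses at most $nDW$ main paths. Summing Theorem 3(b) over the $DV$ layers shows that their total cost is at least
$$DV\gamma n-nDW/G\ge DV\gamma n/2.$$
By (11), the throughput is at most $DVB_0-2\Delta=T-\Delta$.

For 3), give every main path rate $1/G$. The cost is zero and all loads (10) are at most 2. Each main user has $\sum_px_p/\hat c_p=V/2$, and every other user has a single path. Hence $opt_C(V)\ge DVB_0$. ■

### B. Additive Loss

For the additive bound we take $d=t=1$. Each cell is then one coordinate, and $\mathcal S=\{1,-1\}$. In this case the restriction to listed paths can be dropped.

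*Lemma 6:* If $d=t=1$, allowing every directed path from each user's source to its destination changes neither $opt_S(V)$ nor $opt_S(W)$.

*Proof:* It suffices to show that each such path $p$ contains all the core links of a listed path of the same user. Its flow can then be moved to that listed path without increasing any core load or the number of paths.

The path $p$ stays in one group, and its layer and equation indices never decrease. A main connector leaving a check link leads to a strictly later equation or to the destination of a main user. Thus a filler user can only follow its listed path.

For a helper user, the first and last core links are forced. Moreover, a helper user can enter $\alpha_i^4$ only from $\alpha_i^3$. This proves the claim for helpers.

For a main user of variable $i$, the path starts and ends in the same layer, so it never leaves that layer. It leaves $\alpha_i^4$ and enters its destination on main connectors of $f_i$.

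After $\alpha_i^4$, two successive main connectors of $p$ are separated by one or both links of a single pair $(e,I,\pm1)$. Each variable of $e$ has exactly one main path meeting this pair. So $p$ either stays on the same main path or switches to a different variable of $e$. Switches occur at strictly increasing equations, and any switch would produce a sequence forbidden by Theorem 3(c). Hence $p$ follows one main path from $\alpha_i^4$ onward. ■

We can now state the main result. Put $h_0=260D$.

*Theorem 7:* There is an absolute constant $\kappa>0$ such that, for all fixed $1\le V\le W$, it is NP-hard, given a network and a number $T$, to distinguish between
$$opt_S(V)\ge T\qquad\text{and}\qquad opt_S(W)<T-\kappa\frac VW L\|c\|_\infty.$$
This holds for acyclic networks with equal capacities and paths of at most $h_0$ links. It remains true if every directed path is available.

*Proof:* Take $d=t=1$ and $G=J=\lceil2\beta/\gamma\rceil$. There are $O(VnG)$ listed paths, each with at most $h_0$ links by (9). Every link lies on one of them, so $L\|c\|_\infty=O(Vn\beta)$ with an absolute implied constant. Since $\Delta=\gamma Vn/32$, Lemmas 5 and 6 give the result. ■

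*Remark 1:* An algorithm that returns a $W$-path allocation within $\kappa(V/W)L\|c\|_\infty$ of $opt_S(V)$ would distinguish the two cases. With $V=W$, this limits any improvement of the guarantee in [1] to a constant factor independent of $W$. With $V=1$, it shows that no fixed number of paths suffices to match the best single-path routing efficiently. Both conclusions assume P $\ne$ NP.

### C. Relative Loss

For $\beta\ge1$, define
$$\Gamma(h,\beta)=\begin{cases}\sqrt h/\beta&\text{if }\beta\ge h,\\[2pt] \min\big\{1,\sqrt{\ln(eh/\beta)/\beta}\,\big\}&\text{if }\beta<h.\end{cases}$$

*Theorem 8:* There is an absolute constant $\kappa'>0$ such that, for all fixed $1\le V\le W$ and $h\ge h_0$, it is NP-hard, given a network and a number $T>0$, to distinguish between
$$opt_S(V)\ge T\qquad\text{and}\qquad opt_S(W)<\big(1-\kappa'\,\Gamma(h,\beta)\big)T.$$
This holds for acyclic networks with equal capacities and listed paths of at most $h$ links.

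*Proof:* Put $H=h/(130D)\ge2$. By (9), any $d,t$ with $d^22^t\le H$ are allowed. Take $J=\lceil2\beta/(\gamma td^2)\rceil$. Then
$$\frac\Delta T\ge\frac{\gamma}{160D\,Jd},\qquad Jd\le d+\frac{2\beta}{\gamma td}.$$
By Lemma 5, it remains to choose $d,t$ with $Jd=O(1/\Gamma(h,\beta))$.

If $\beta\ge H/2$, take $t=1$ and $d=\lfloor\sqrt{H/2}\rfloor$. Since $d^2\le\beta$, we get $Jd=O(\beta/d)=O(\beta/\sqrt h)$. This suffices because $\Gamma(h,\beta)\le\sqrt h/\beta$ in all cases.

If $\beta<H/2$, take $t=\lfloor\log_2(H/\beta)\rfloor$ and $d=\max\{1,\lfloor\sqrt{\beta/t}\rfloor\}$. Then $d^22^t\le\beta2^t\le H$ and $\beta/(td)\le4d$. Hence $Jd=O(\max\{1,\sqrt{\beta/t}\})$. This suffices because $t\ge1$ and
$$\ln(eh/\beta)\le\ln(130eD)+t+1=O(t).\qquad■$$

Applying the same constructions to an unsatisfiable formula, and using part 3) of Lemma 5, gives unconditional bounds.

*Corollary 9:* For all $1\le V\le W$, some network with equal capacities and paths of at most $h_0$ links has
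$$opt_C(V)-opt_S(W)>\kappa(V/W)L\|c\|_\infty.$$
For each $h\ge h_0$, some network with equal capacities and paths of at most $h$ links has $opt_S(W)<(1-\kappa'\Gamma(h,\beta))\,opt_C(V)$.

## V. Rounding Algorithms

This section applies known rounding methods to (2) to show that the lower bounds have the right order. Part 1) below is the argument of [1] with $V$ and $W$ separated. Part 3) is randomized rounding [18].

Part 2) uses the theorem of Guo, Fang and Lu [19, Theorem 1.1]: given a matrix whose columns have Euclidean norm at most 1, one can find a signed sum of the columns with infinity norm at most 8272 in polynomially many arithmetic operations.

*Proposition 10:* Consider a network with arbitrary capacities and listed paths of at most $h$ links. For an absolute constant $C$, one can find $W$-path allocations with throughput at least:

1) $opt_C(V)-\dfrac{V}{4W-2}L\|c\|_\infty$, in polynomial time;
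2) $(1-C\sqrt h/\beta)\,opt_C(V)$, in polynomially many arithmetic operations after solving (2);
3) $(1-C\sqrt{\ln(h+1)/\beta})\,opt_C(V)$ in expectation, in randomized polynomial time.

*Proof:* Let $x$ be an optimal vertex of (2) with parameter $V$.

For 1), let $g_i=\|x^i\|_0$ and $U=\{i:g_i>W\}$. Then $\sum_{i\in U}g_i\le L+|U|$. Otherwise, a nonzero perturbation of these positive flows would preserve all link loads and all weighted user sums, and $x$ would not be a vertex.

Keeping the $W$ largest flows of a user $i\in U$ loses at most
$$\Big(1-\frac W{g_i}\Big)V\|c\|_\infty\le\frac{g_i-1}{4W-2}\,V\|c\|_\infty.$$
This inequality is equivalent to $(g_i-2W)(g_i-2W+1)\ge0$, which holds for integers. Summing over $U$ proves 1).

For 2), put $z_p=\beta x_p/(2\hat c_p)$. Form a matrix with a row $(R_{lp}\hat c_p/c_l)_p$ for each link, the indicator row of $\mathcal P_i$ for each user, and the row $(\hat c_p/\max_q\hat c_q)_p$. Its entries lie in $[0,1]$, and its columns have norm at most $\sqrt{h+2}$.

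Truncate $z$ to enough binary places that each row value changes by at most 1. As in [20], remove the binary places one at a time, starting from the last. At place $j$, add $\pm2^{-j}$ to the coordinates whose digit is 1, with signs from [19]. The result is an integer vector $\xi\ge0$ whose row values differ from those of $z$ by at most $K=1+8272\sqrt{h+2}$.

We may assume $\beta\ge2K$, since otherwise the claim is vacuous for large $C$. Each user then has $\sum_p\xi_p\le W/2+K\le W$. The rates $\xi_p\hat c_p/(\beta/2+K)$ respect all capacities. Since $opt_C(V)\ge\max_q\hat c_q$, their sum is at least
$$\frac{\beta/2-K}{\beta/2+K}\,opt_C(V)\ge\Big(1-\frac{4K}\beta\Big)opt_C(V).$$

For 3), each user draws $W$ independent samples. A sample is path $p$ with probability $x_p/(V\hat c_p)$, and is empty with the remaining probability. Each sampled path receives the tentative rate $\hat c_p/\beta$, so the expected tentative rate on $p$ is $x_p$.

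Let $Z_l$ be the tentative load of link $l$ divided by $c_l$. It is a sum of independent variables in $[0,1/\beta]$ and has mean at most 1. Dividing the rate on each path $p$ by $\max\{1,\max_{l\in p}Z_l\}$ gives a $W$-path allocation.

Condition on one sample being $p$. Then $Z_l\le1/\beta+Z_l'$, where $Z'_l$ counts the other samples. We may assume $\lambda=\sqrt{\ln(h+1)/\beta}\le1$. The Chernoff estimate $\mathbb Ee^{\lambda\beta(Z_l'-1)}\le e^{\beta\lambda^2}$ and Jensen's inequality give
$$\mathbb E\max_{l\in p}(Z'_l-1)_+\le\frac{\ln(h+1)}{\lambda\beta}+\lambda=2\lambda.$$
So the sample keeps an expected fraction of at least $1-1/\beta-2\lambda$ of its rate. This proves 3). ■

*Remark 2:* Part 1) matches Theorem 7 for all $V\le W$. Part 2) matches Theorem 8 for $\beta\ge h$. Part 3) matches it within a factor $O(\delta^{-1/2})$ for $\beta\le h^{1-\delta}$. For $h^{1-\delta}<\beta<h$, we show only that the bounds agree within a factor $O(\sqrt{\ln h})$.

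## VI. Conclusion

Unless P = NP, the best worst-case additive loss of a polynomial-time $W$-path algorithm, measured against the optimal $V$-path throughput, is $\Theta((V/W)L\|c\|_\infty)$. The vertex projection of [1] already has this order. The relaxation of [1] also yields the optimal order of relative loss in the ranges of Remark 2.

Our constants $\kappa$ and $\kappa'$ are very small, so the results leave room for constant-factor improvements. Determining the best constant, and closing the remaining gap when $W/V$ is slightly below $h$, are left open.
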